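# On the dominants of cut polytopes: Facet supports and normal cones

Claude

*Autonomous unpublished manuscript*

**Abstract** The nontrivial facets of the dominant of the $s$-$t$-cut polytope are supported on paths. We prove that it is NP-complete to decide whether an undirected graph is the support of a facet of its cut dominant. For directed graphs, the same holds for the convex hull of the $s$-$t$-cut dominants of any fixed set of at least two terminal pairs. These directed polyhedra are also universal: up to linear isomorphism, every pointed rational polyhedral cone is one of their normal cones. The cut dominants of a minor-closed class of undirected graphs are universal if and only if the class contains all planar graphs.

**Keywords** Cuts · Blocking polyhedra · Facets · NP-completeness · Graph minors

**Mathematics Subject Classification** 90C27 · 90C57 · 90C60 · 05C83

## 1 Introduction

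We study what happens to the dominant of the $s$-$t$-cut polytope when a cut may separate any one of several pairs of nodes. For a single pair, Skutella and Weber [19] describe the vertices, edges, and facets in undirected and in directed graphs. Apart from nonnegativity constraints, there is one facet for each $s$-$t$-path. They point out that the dominant of all cuts is far less well understood.

Conforti and Kaibel [6] regard the minimum cut problem as perhaps the most prominent polynomially solvable problem whose polyhedron has no known inequality description. The natural route to a description is to identify the graphs that take over the role of paths, and then their coefficients. We show that recognizing these graphs is NP-complete. We also determine for which directed terminal patterns, and for which minor-closed classes of undirected graphs, the facets can meet in arbitrarily complicated ways.

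**Notation** Undirected graphs $G=(V,E)$ are connected and have at least two nodes. Parallel edges occur only in auxiliary graphs. We write $\delta(U)$ for the edges with exactly one end in $U$, and $\delta^+(U)$ for the arcs of a directed graph that leave $U$. A set $C$ of edges or arcs has incidence vector $\chi^C$, and $c(C):=c^\top\chi^C$. A vector is *positive* if all its entries are. All cones are polyhedral.

**The polyhedra** The *cut dominant* of $G$ is
$$P^\uparrow_{\rm cut}(G):=\operatorname{conv}\{\chi^{\delta(U)}\mid \emptyset\ne U\subsetneq V\}+\mathbb R^E_+ .$$
By blocking duality [10], its facets other than nonnegativity constraints are given by $c^\top x\ge2$, where $c$ is a vertex of
$$B(G):=\{c\in\mathbb R^E_+\mid c(\delta(U))\ge 2\text{ for all }\emptyset\neq U\subsetneq V\}.$$
A cut of weight $2$ is called *tight*. As in [6], the graph $G$ is *facet inducing* if $B(G)$ has a positive vertex. The facet inducing graphs on $n$ nodes are thus the supports of the nontrivial facets of $P^\uparrow_{\rm cut}(K_n)$.

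For the directed case, let $H$ be a finite set of ordered pairs $(s,t)$ of distinct terminals. Let $D=(V,A)$ be a directed graph that contains an $s$-$t$-path for each pair. We denote by $P^\uparrow_H(D)$ the convex hull of the $s$-$t$-cut dominants for $(s,t)\in H$. Its nontrivial facets correspond to the vertices of
$$B_H(D):=\{c\in\mathbb R^A_+\mid c(\delta^+(U))\ge1\text{ whenever }(s,t)\in H,\ s\in U,\ t\notin U\}.$$
We call $D$ *facet inducing for $H$* if one of these vertices is positive.

The *normal cone* of a face consists of all objective vectors that are minimized on the whole face. It records how the facets containing that face meet. A class of polyhedra is *universal* if every pointed rational cone is linearly isomorphic to a normal cone of one of its members.

**Results from the literature** Facets of cut dominants are studied in [1,7], and a compact extended formulation is given in [4]. Conforti, Fiorini, and Pashkovich [5] characterize by excluded minors the graphs for which integral inequalities with right-hand side at most $2$ suffice. Vertices of $B(G)$ with large denominators appear in [3,5,15]. The denominators can be exponential even for planar graphs of bounded pathwidth [5].

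The work closest to ours is that of Conforti and Kaibel [6], who consider the undirected cuts that split a given set of terminals. For at most five terminals, they show that the facet inducing graphs are trees and cacti. For any fixed number of terminals, all facets arise from a finite list by subdividing and gluing, and their coefficients are bounded.

Karp and Papadimitriou [13] give complexity obstacles to describing the polyhedra of NP-hard problems. Their argument does not apply to minimum cuts. Finding a vertex with a restricted support is known to be hard for general polyhedra [9]. Universality theorems for other families of polyhedra and linear programs are proved in [2,8,12,16].

**Our contribution** In Sect. 2.1 we prove that recognizing facet inducing undirected graphs is NP-complete. Unless NP = coNP, these graphs therefore have no good characterization. The hardness lies in the existence of coefficients: once they are given, one can test in polynomial time whether they define a facet.

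In Sect. 2.2 we prove NP-completeness in directed graphs for every fixed $H$ with at least two pairs. This includes the cuts that separate two nodes $s$ and $t$ in either direction. Unless P = NP, the case treated in [19] is thus the only directed terminal pattern whose facet supports can be recognized efficiently.

Section 3 deals with normal cones. The cut dominants of a minor-closed class are universal exactly when the class contains all planar graphs (Sect. 3.1). In particular, the large coefficients known at bounded pathwidth do not imply universality. Finally, the polyhedra $P^\uparrow_H(D)$ are universal exactly when $H$ has at least two pairs (Sect. 3.2). So the bound on coefficients in [6] has no directed counterpart, even for two terminals.

## 2 Supports of facets

### 2.1 Undirected graphs

A reduction must control all positive vertices of $B(G)$, and not only those on a face of our choice. We achieve this with subgraphs that carry weight greater than $1$ in every positive vertex. Arranged along a spanning tree, they leave only the fundamental cuts of the tree as candidates for tight cuts between its nodes.

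**Definition 1** A *gadget* is a connected graph $J$ with two terminals $a\neq b$. Let $K(J)$ be the polyhedron of all $(c,\alpha)\in\mathbb R_+^{E(J)}\times\mathbb R$ with
$$c(\delta(U))\ge2\quad\text{if }\emptyset\ne U\subseteq V(J)\setminus\{a,b\},\qquad c(\delta(U))\ge\alpha\quad\text{if }a\in U,\ b\notin U.$$
A point $(c,\alpha)\in K(J)$ is a *state* of *value* $\alpha$ if $c$ is positive, $\alpha$ is the minimum weight of an $a$-$b$-cut, and $c$ is a vertex of the slice $\{c'\mid(c',\alpha)\in K(J)\}$. A state is *rigid* if it is a vertex of $K(J)$.

Values of states are positive. A single edge has a state of each positive value, and none of them is rigid. A path of length two has the constraints $p+q\ge2$ and $p,q\ge\alpha$ on its weights. Its states of value $\alpha$ have the weights $\alpha$ and $\max\{\alpha,2-\alpha\}$, and they are rigid exactly for $\alpha=1$.

Let $G$ arise from a graph $G_0$ by replacing each edge $e$ with a gadget $J_e$ whose terminals are the ends of $e$. For $c\in\mathbb R_+^{E(G)}$, let $c^e$ be its restriction to $J_e$, and let $\alpha_e(c)$ be the minimum weight of a cut of $J_e$ between the terminals. Then
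$$c\in B(G)\iff\text{some }\alpha\in B(G_0)\text{ satisfies }(c^e,\alpha_e)\in K(J_e)\text{ for all }e,\tag{1}$$
and in this case one may take $\alpha=\alpha(c)$. Indeed, a cut $C$ of $G_0$ extends to a cut of $G$ of weight $\sum_{e\in C}\alpha_e(c)$. Conversely, a cut of $G$ either splits $V(G_0)$ or separates some inner nodes of a gadget from both of its terminals.

For a choice of states whose values form a vector $\alpha\in B(G_0)$, consider the following condition.

$(*)$ If $\beta\in\mathbb R^{E(G_0)}$ vanishes on all edges with a rigid state, and $\beta(C)=0$ for all cuts $C$ that are tight for $\alpha$, then $\beta=0$.

**Lemma 1**

(i) *If $c$ is a positive vertex of $B(G)$, then the pairs $(c^e,\alpha_e(c))$ are states and satisfy $(*)$.*

(ii) *Let $(c^e,\alpha_e)$ be states with $\alpha\in B(G_0)$ that satisfy $(*)$. If every edge of $G_0$ lies in a tight cut, then $c$ is a positive vertex of $B(G)$.*

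*Proof* (i) Put $\alpha=\alpha(c)$. By (1), replacing $c^e$ with another point of its slice keeps $c$ in $B(G)$. Hence $c^e$ is a vertex of the slice.

If the state of $e$ is not rigid, it can be moved both ways within $K(J_e)$ along some direction. This direction changes the value, so we may write it as $(d^e,1)$. We have $d^e\neq0$ because $\alpha_e$ is the weight of a cut. For rigid states put $d^e=0$. If $\beta$ is as in $(*)$, then $\alpha\pm\varepsilon\beta\in B(G_0)$ for small $\varepsilon>0$. By (1), both vectors $(c^e\pm\varepsilon\beta_ed^e)_e$ lie in $B(G)$. Hence $\beta=0$.

(ii) By (1) we have $c\in B(G)$. Let $c$ be the midpoint of $c',c''\in B(G)$, and put $\alpha'=\alpha(c')$ and $\alpha''=\alpha(c'')$. Minimum cut weights are concave, so $(\alpha'+\alpha'')/2\le\alpha$. Since $\alpha',\alpha''\in B(G_0)$ and every edge is in a tight cut, equality holds. Moreover, all cuts tight for $\alpha$ are tight for $\alpha'$.

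Each state is now the midpoint of two points of $K(J_e)$, so $\alpha'-\alpha$ vanishes on edges with a rigid state. Condition $(*)$ gives $\alpha'=\alpha''=\alpha$. As each $c^e$ is a vertex of its slice, $c'=c''=c$. □

We need one more gadget. Let $J^*$ have terminals $a,b$ and inner nodes $x,y,z,x',y',b'$. It is the union of the four paths
$$a\,x\,y\,b,\qquad x\,x'z,\qquad y\,y'z,\qquad b\,b'z .$$

**Lemma 2** *Every rigid state of $J^*$ has value $\frac12$ or at least $1$. There is a state of each value in $(0,1)$, and there is a rigid state of value $\frac12$.*

*Proof* Add the edge $ab$ with weight $2-\alpha$. This identifies the part of $K(J^*)$ where $\alpha\le2$ with $B(J^*+ab)$. The graph $J^*+ab$ arises from the complete graph on $x,y,z,b$ by replacing $xb$ and the three edges at $z$ with paths of length two.

A rigid state of value $\alpha<1$ gives a positive vertex of $B(J^*+ab)$. By Lemma 1(i), the corresponding values form a positive vector $\gamma\in B(K_4)$. Its tight cut equations, together with the equations $\gamma_e=1$ that it satisfies, have rank six.

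Number the nodes of $K_4$, and suppose that $\delta(\{1,2\})$ is tight. From
$$\gamma(\delta(\{1,2\}))+\gamma(\delta(\{1,3\}))=\gamma(\delta(1))+\gamma(\delta(4))+2\gamma_{23}>4$$
and symmetry, no other cut with four edges is tight. Given the equation of $\delta(\{1,2\})$, any two of the equations
$$\gamma(\delta(1))=2,\qquad\gamma(\delta(2))=2,\qquad\gamma_{12}=1$$
imply the third. They also imply $\gamma_{13}+\gamma_{14}=\gamma_{23}+\gamma_{24}=1$. The analogous statements hold for nodes $3$ and $4$. Finally, at most one edge of $\delta(\{1,2\})$ has value $1$. To reach rank six we therefore need two equations from each triple and an edge of value $1$ in the cut. This forces another edge of the cut to have value $0$, a contradiction.

So $\gamma$ is determined by degree equations and equations $\gamma_e=1$. Nonsingular submatrices of a node-edge incidence matrix have half-integral inverses. Hence $\gamma$ is half-integral, and so are the weights on the paths of length two. One of these weights is $2-\alpha$, which gives $\alpha=\frac12$.

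For the second statement, let $0<\alpha<1$ and put
$$c_{ab}=2-\alpha,\quad c_{ax}=\alpha,\quad c_{xy}=c_{yb}=1-\alpha,\quad c_{yy'}=2\alpha,\quad c_{y'z}=\max\{2\alpha,2-2\alpha\}.$$
The other four edges get weight $1$. The resulting values on $K_4$ give every cut one of the weights $2$, $2+2\alpha$, $4-2\alpha$. Thus $c\in B(J^*+ab)$ by (1). The sets
$$\{a\},\ \{x\},\ \{x'\},\ \{x,x'\},\ \{a,b\},\ \{b'\},\ \{a,b,b'\},\ \{y\}$$
define tight cuts. So does $\{y'\}$ if $\alpha\le\frac12$, and so does $\{y,y'\}$ if $\alpha\ge\frac12$. Given $c_{ab}$, these equations successively determine all weights. Since $ax$ is a cut of $J^*$ between the terminals, we obtain a state of value $\alpha$. For $\alpha=\frac12$ both of the last two cuts are tight. The equations then force $c_{yy'}=1$ and hence determine $\alpha$ as well, so the state is rigid. □

Let $T$ be a tree, some of whose edges are *marked*. Let $L$ be a set of additional edges on $V(T)$, called *links*. For $y\in\mathbb R^L$, the *load* $\ell_f(y)$ of a tree edge $f$ is the sum of $y$ over the links whose tree path contains $f$. We assume that each $f$ has at least one such link. Call $y$ *determined* if it is positive and is the only vector with load $1$ on all those marked edges on which $y$ has load $1$.

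Form $G_0$ from $T+L$ by turning each tree edge into a *bundle* of parallel edges, three if it is marked and two otherwise. The graph $G(T,L)$ is obtained by the following substitutions:

- the three edges of a marked bundle become copies of $J^*$;
- the two edges of an unmarked bundle become a path of length two and a single edge;
- links remain single edges.

**Lemma 3**

(i) *If $G(T,L)$ is facet inducing, then some determined vector has load less than $2$ on all unmarked edges.*

(ii) *If some determined vector has load less than $2$ on all edges of $T$, then $G(T,L)$ is facet inducing.*

*Proof* (i) Take the states of a positive vertex, with values $\alpha$. Let $y$ be the restriction of $2\alpha$ to $L$.

A bundle has at most one state that is not rigid. Otherwise, entries $+1$ and $-1$ on two parallel edges would violate $(*)$. By Lemma 2, a marked bundle therefore has two values of at least $\frac12$ and a third positive value. In an unmarked bundle the path is rigid and has value $1$. So every bundle has total value greater than $1$. A tight cut of $G_0$ thus contains exactly one bundle, which means that it is the fundamental cut $C_f$ of a tree edge $f$.

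If $f$ is unmarked, its single edge is not rigid and must lie in a tight cut by $(*)$. Hence $C_f$ is tight and $\ell_f(y)<2$.

Let $R$ be the set of marked edges $f$ for which $C_f$ is tight and all three states are rigid. The total value of such a bundle is $2-\ell_f(y)/2<2$. By Lemma 2 it equals $\frac32$, so $\ell_f(y)=1$.

Suppose that $\eta\in\mathbb R^L$ has load zero on $R$. For each tight cut $C_f$ with $f\notin R$, put $-\ell_f(\eta)$ on the nonrigid edge of its bundle. Put $\eta$ on the links and zero elsewhere. Condition $(*)$ applies to this vector and gives $\eta=0$. Thus $y$ is determined.

(ii) Let $y$ be such a vector, and give the links the values $y/2$. In a marked bundle use two rigid states of value $\frac12$ and a state of value $1-\ell_f(y)/2\in(0,1)$. Choose the latter rigid if $\ell_f(y)=1$. In an unmarked bundle give the path value $1$ and the edge value $1-\ell_f(y)/2$.

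All fundamental cuts are now tight, and they cover $E(G_0)$. Every other cut contains two bundles, so $\alpha\in B(G_0)$. A vector $\beta$ as in $(*)$ vanishes on $L$ because $y$ is determined. It then vanishes on the at most one nonrigid edge of each bundle. Lemma 1(ii) applies. □

It remains to encode satisfiability in the loads of a tree.

**Lemma 4** *Given a 3-SAT formula, one can construct $T$ and $L$ in polynomial time such that $G(T,L)$ is simple, and is facet inducing if and only if the formula is satisfiable.*

*Proof* Let the formula have variables $1,\dots,n$ and $m$ clauses of three literals each. The tree has a root $r$.

A *block* consists of a child of $r$ with four leaf children $p_1,\dots,p_4$. Its five tree edges are marked, and it has the links $p_1p_2$ and $p_3p_4$. Each $p_i$ will be incident with exactly one further link, its *outer link*, whose other end is outside the block. If all five loads are $1$, the four outer links have values of the form
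$$z,\quad z,\quad \tfrac12-z,\quad \tfrac12-z.$$

Put $k=5n+6m+6$. For $j=0,\dots,n$ form a *chain* of $k$ blocks, linking $p_4$ of each block but the last to $p_1$ of the next. Let $z_j$ be the value of the outer link at $p_1$ in the first block. If all loads in the chain are $1$, then in each block one of $p_2,p_3$ has outer value $z_j$, and the other has outer value $\frac12-z_j$. We call them the *positive* and the *negative port*. Which is which depends only on the parity of the position of the block.

Add the following nodes and links, using each port at most once.

- A leaf $w_0$ is joined to $r$ by a marked edge and linked to six positive ports of chain $0$.
- For each variable $j$ there is a path $r\,w_jw_j'$ of two marked edges. The node $w'_j$ is linked to one positive port of chain $j$ and four positive ports of chain $0$. The node $w_j$ is linked to one positive port of chain $0$.
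- For each clause, a leaf is joined to $r$ by an unmarked edge and linked to six positive ports of chain $0$. For each literal of the clause, it is also linked to a port of the chain of its variable, with the sign of the literal.

Finally, link to $r$ every leaf of a block that has no outer link yet. The graph $G(T,L)$ is simple. Each link meets exactly one chain, and $|L|=(n+1)(5k+1)$.

Suppose that $G(T,L)$ is facet inducing, and take $y$ from Lemma 3(i). At least $|L|$ marked edges have load $1$, and there are $|L|+n$ marked edges in total. For $j\ge1$, the loads of $rw_j$ and $w_jw'_j$ differ by the positive value of a link. Hence exactly one of these two edges has load $1$, and all other marked edges have load $1$.

It follows that $z_0=\frac16$ and $z_j\in\{\frac16,\frac13\}$. Declare variable $j$ true if $z_j=\frac16$. The port of a literal then has value $\frac16$ if the literal is true and $\frac13$ if it is false. The load of a clause edge is $1$ plus three such values. It is less than $2$ exactly when the clause is satisfied. So the formula is satisfiable.

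Conversely, a satisfying assignment defines the numbers $z_j$, and hence a positive vector $y$, in the same way. The equations just used determine $y$, and all loads are at most $\frac{11}6$. Lemma 3(ii) applies. □

A positive vertex of $B(G)$ is certified by $|E|$ linearly independent tight cuts. One solves their equations, checks positivity, and computes a minimum cut. Together with Lemma 4, this proves our first main result.

**Theorem 1** *It is NP-complete to decide whether a simple undirected graph is facet inducing.*

### 2.2 Directed graphs

We begin with $H_0=\{(s_1,t),(s_2,t)\}$. A *network* is an acyclic directed graph $D=(V,A)$ in which no arc enters $s_1$ or $s_2$ and no arc leaves $t$. Let $I:=V\setminus\{s_1,s_2,t\}$. By the max-flow min-cut theorem, $c\in B_{H_0}(D)$ if and only if there are unit $s_k$-$t$-flows $f^k\le c$ for $k=1,2$.

We assign to each arc one of the *types* $1$, $2$, and $12$. An arc of type $k$ or $12$ is said to *carry* $k$.

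**Definition 2** An assignment of types is *consistent* if arcs leaving $s_k$ have type $k$, arcs entering $t$ have type $12$, and there are *levels* $\rho:I\to\mathbb Z$ with the following property. Along an arc within $I$, the level increases for type $1$, decreases for type $2$, and stays the same for type $12$.

**Lemma 5** *For a consistent assignment, let $F$ be the set of all $c\ge0$ whose restriction to the arcs carrying $k$ is a unit $s_k$-$t$-flow for $k=1,2$. Then $F$ is a bounded, possibly empty, face of $B_{H_0}(D)$.*

*Proof* Choose $\tau:I\to(0,1)$ increasing along arcs. Put $\pi_1=\tau+\rho$ and $\pi_2=\tau-\rho$ on $I$. For large $M$, put $\pi_k(s_k)=-M$ and $\pi_k(s_{3-k})=\pi_k(t)=M$. The increment $\Delta^k_e$ of $\pi_k$ along $e$ is positive if $e$ carries $k$ and negative otherwise. For unit flows $f^k\le c$ we get
$$\sum_{k,e}\max\{\Delta_e^k,0\}\,c_e\ \ge\ \sum_{k,e}\Delta^k_ef^k_e=4M.$$
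Equality holds exactly when $f^k$ equals $c$ on the arcs carrying $k$ and vanishes elsewhere. So $F$ is a face. It is bounded because $D$ is acyclic. □

Consider a system of equations in nonnegative variables, where each equation states that two sums of variables are equal. Repeated summands are allowed. Call the left side *side 1* and the right side *side 2*. We build a network with types from this system.

For each equation there is an *equation node* of level $0$, with an arc of type $12$ to $t$. For each variable there is a *component*. It starts with an arc $(u,v)$ of type $12$ at level $0$ and the arcs $(s_1,u)$ and $(s_2,u)$. For $k=1,2$, if the variable has $h$ occurrences on side $k$, add a path through new nodes
$$v\to u_1\to v_1\to\dots\to u_h\to v_h\to u_{h+1}\to t .$$
On this path, arcs entering a node $u_i$ have type $3-k$, and arcs leaving it have type $12$. Add an arc $(s_k,u_i)$ for each $i\le h+1$. From $v_i$, add an *output arc* of type $k$ to the equation node of the $i$-th occurrence. All arcs leaving $s_k$ have type $k$. Giving $u_i$ and $v_i$ the level $(-1)^k(i+1)$ shows that the types are consistent.

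On the face $F$, conservation of the two flows says that all arcs of a component have a common value $z_j$, and that $z$ solves the system. The remaining condition is that the inflow at $t$ is $1$. Therefore
$$F\ \text{ is linearly isomorphic to }\ \{z\ge0\mid z\text{ solves the system},\ \varphi(z)=1\},\tag{2}$$
where $\varphi$ is a linear form with positive coefficients.

Now take a 3-SAT formula. Use a variable $z_0$, a variable $z_\ell$ for each of the two literals $\ell$ of each Boolean variable, and a variable $\sigma_i$ for each clause. The equations are
$$z_\ell=z_0+z_0,\qquad z_{\ell_1}+z_{\ell_2}+z_{\ell_3}=z_0+z_0+z_0+\sigma_i,$$
one for each literal $\ell$ and one for each clause $i$, with literals $\ell_1,\ell_2,\ell_3$.

We modify the resulting network by adding a *switch* for each Boolean variable. A switch has two new nodes $p,q$, the arcs $(s_2,p)$ and $(p,q)$ of types $2$ and $12$, and arcs from $q$ to the equation nodes of the two literals. In addition, the side 1 path of $z_0$ is lengthened by one occurrence, whose output arc enters $p$. The two arcs leaving $q$ have no type yet. Call this network $D$.

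A component with $\nu$ nodes in $I$ has $2\nu+1$ arcs, including its output arcs. A switch has two nodes and four arcs, and an equation has one node and one arc. There is one more variable than there are equations, so
$$|A|=2|I|+1.\tag{3}$$

A truth assignment corresponds to giving type $2$ to the arc from $q$ to the true literal, and type $1$ to the other arc. Flow conservation then yields
$$z_\ell=3z_0\ \text{ if $\ell$ is true},\qquad z_\ell=z_0\ \text{ if $\ell$ is false},\qquad \sigma_i=2\kappa_i z_0,\tag{4}$$
where $\kappa_i$ is the number of true literals in clause $i$.

**Lemma 6** *The network $D$ is facet inducing for $H_0$ if and only if the formula is satisfiable.*

*Proof* Take the types of a satisfying assignment. Put the switches at level $0$. Move the equation nodes of true literals to level $-1$ and those of false literals to level $1$. These levels show that the types are consistent. By (4), the face of Lemma 5 is a single positive point.

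Conversely, let $c$ be a positive vertex. Choose a vertex $(f^1,f^2)$ of the polytope of pairs of unit flows bounded by $c$. Then $c_e=\max\{f^1_e,f^2_e\}$, since otherwise $c_e$ could be moved both ways. So $g_e:=(f^1_e,f^2_e)$ is nonzero.

Give $e$ type $1$, $2$, or $12$ if $g_e$ is a multiple of $(1,0)$, $(0,1)$, or $(1,1)$, respectively. Otherwise call $e$ *irregular*. Arcs leaving $s_k$ have type $k$. Let $W_e=\mathbb R^2$ for irregular arcs and $W_e=\mathbb Rg_e$ for the others.

*Claim* The map $\prod_eW_e\to(\mathbb R^2)^{I\cup\{t\}}$ that records net inflows is injective.

Let $\eta$ be in its kernel. For small $\varepsilon>0$, both $g\pm\varepsilon\eta$ are pairs of unit flows. By the choice of $W_e$, the maximum of the two flows on each arc varies affinely between them. Since $c$ is a vertex, this maximum stays equal to $c$. The choice of $(f^1,f^2)$ then gives $\eta=0$, which proves the claim.

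A *defect* is an irregular arc, or a node of $I\cup\{t\}$ whose incident arcs all have the same type. An irregular arc adds one to the dimension of the domain. A defective node confines its two coordinates of the image to a line. By the claim and (3), there is at most one defect.

Every arc entering $t$ is the only arc leaving its tail. If it does not have type $12$, then either it or its tail is a defect. So there is at most one such arc. There cannot be exactly one, because both flows have the same inflow at $t$. Hence all arcs entering $t$ have type $12$, and $t$ is the only defect.

At a node of $I$ with three incident arcs, conservation reads $g_e=g_{e'}+g_{e''}$. If two of these vectors were parallel, all three would be. Thus $e$ has type $12$, and $e',e''$ have types $1,2$ in some order. Apply this first to the nodes $u,u_i,p$, where the type of an arc from a source is known. Then apply it to the nodes $v,v_i,q$. All types turn out to be as constructed, and the arcs leaving each $q$ have types $1$ and $2$. This defines a truth assignment for which (4) holds. Since $c$ is positive, every $\sigma_i$ is positive, and every clause is satisfied. □

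The next lemma passes from $H_0$ to any other pattern.

**Lemma 7** *Let $|H|\ge2$. From a network $D$ one can construct in linear time a directed graph $D'$ with*
$$B_H(D')=B_{H_0}(D)\times[1,\infty)^{A'},$$
*where $A'$ is a set of new arcs. If no terminal is both a source and a target of $H$, then $D'$ is acyclic.*

*Proof* Suppose first that no terminal is both a source and a target. Reversing all arcs and all pairs preserves the polyhedra, so we may assume that $H$ has at least two sources. Add the terminals of $H$ as new nodes. Add an arc from one source to $s_1$, from each other source to $s_2$, and from $t$ to each target.

Otherwise, identify with $s_1$ a terminal that is both a source and a target, and add the arcs $(t,s_1)$ and $(t,s_2)$. Add each other terminal $x$ as a new node, with an arc $(x,s_2)$ if it is a source and an arc $(s_2,x)$ if it is a target.

In both cases, all simple paths for a given pair of $H$ use the same new arcs. Their remaining parts are either empty, or range over all $s_1$-$t$-paths of $D$, or range over all $s_2$-$t$-paths of $D$. Both of the last two cases occur, and every new arc is used by some pair. The formula follows from the max-flow min-cut theorem. □

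Membership in NP follows as in Sect. 2.1. Lemmas 6 and 7 now give the directed counterpart of Theorem 1.

**Theorem 2** *For every fixed $H$ with at least two pairs, it is NP-complete to decide whether a directed graph is facet inducing for $H$. If no terminal is both a source and a target, this holds even for acyclic graphs.*

## 3 Normal cones

Let $Q$ be one of the dominants $P^\uparrow_{\rm cut}(G)$ or $P_H^\uparrow(D)$, and let $B$ be the corresponding polyhedron $B(G)$ or $B_H(D)$. The valid inequalities for $Q$ form the cone
$$\widehat B:=\{(c,\lambda)\mid c\ge0,\ c(C)\ge\lambda\text{ for all cuts $C$ that define }Q\}.$$

**Observation 1** *Every normal cone of $Q$ is linearly isomorphic to a face of $\widehat B$ on which some cut inequality holds with equality. If $F$ is a nonempty bounded face of $B$, then $\mathbb R_+F$ is a normal cone of $Q$, and the affine hull of $F$ misses the origin.*

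*Proof* Write a point of $Q$ as a convex combination of cuts, with positive coefficients, plus a vector $r\ge0$. Its normal cone is obtained from $\widehat B$ by imposing $c(C)=\lambda$ for these cuts and $c_e=0$ on the support of $r$, and then dropping $\lambda$. Every face of $\widehat B$ with a cut equality arises in this way.

A nonempty bounded face $F$ satisfies some cut inequality with equality, since a face defined by equations $c_e=0$ alone is unbounded. Impose the equalities of $F$ on $\widehat B$. On the resulting face we have $\lambda\ge0$, and its part with $\lambda=0$ is the recession cone $\{0\}$ of $F$. So this face projects onto $\mathbb R_+F$. □

### 3.1 Undirected graphs

The *subtour polytope*
$$S(G):=\{c\in B(G)\mid c(\delta(v))=2\text{ for all }v\in V\}$$
is a bounded face of $B(G)$. We first show that it can be any rational polytope, even when $G$ is planar.

A *partition system* has nonnegative variables, each occurring in some equation. Each equation states that a sum of at most three variables, repetitions allowed, equals $1$. The *incidence graph* joins a variable to an equation once for each occurrence.

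The following normal form uses standard ideas. The reduction to elementary equations is in the spirit of [8,12,16], and crossings are removed by the sum construction from planar circuits [14].

**Lemma 8** *Every nonempty rational polytope is affinely isomorphic to the solution set of a partition system with a planar incidence graph.*

*Proof* Using scaled slack variables, write the polytope as $\{x\in[0,1]^d\mid Ax=b\}$ with integral $A$ and $b$. For some $h\ge1$, each equation can be written as an equality of two sums of $2^h$ terms, where each term is a variable, $0$, or $1$. Average each side along a binary tree, with a new variable at every inner node and the same variable at both roots. We obtain an affinely isomorphic system in $[0,1]$-variables whose equations have the forms
$$x+y=2z,\qquad x=0,\qquad x=1.$$

Draw its incidence graph with finitely many crossings, each between two edges. Follow each edge from its variable to its equation, and insert a new variable after every crossing. Use the last variable on the edge in the equation. Around a crossing we then see variables $x,y,x',y'$ in cyclic order. Replace the crossing with a new variable $z$ and the equations
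$$x+y=2z,\qquad x'+y=2z,\qquad x+y'=2z,$$
placed in three of the four quadrants. They force $x'=x$ and $y'=y$, and the drawing becomes planar.

Next replace each equation $x+y=2z$ with
$$x+\bar x=1,\quad y+\bar y=1,\quad z+\bar z=1,\quad p+p+\bar x=1,\quad q+q+\bar y=1,\quad p+q+\bar z=1,$$
using five new nonnegative variables. Apart from doubled edges, this substitutes a tree for a node, so planarity is preserved. Replace $x=0$ with $x+\bar x=1$ and $\bar x=1$, and each bound $x\le1$ with $x+\bar x=1$, always using a new variable $\bar x$. All new variables are affine functions of the original ones. □

A *bead* is one of the following graphs with two designated ends.

- A *digon* consists of two parallel edges between the ends.
- A *fan* consists of a *rim* path $v_0\dots v_k$ between the ends and a *hub* adjacent to all $v_i$.

A *necklace* is a cyclic sequence of beads, with consecutive beads joined at their ends by paths of length two.

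To attach a *ladder* to two edges $e=uu'$ and $f=vv'$, subdivide them by nodes $p_1,\dots,p_4$ and $q_1,\dots,q_4$, respectively. Then add paths $p_ir_iq_i$ through new nodes $r_1,\dots,r_4$. This is the exclusive-or graph that Garey, Johnson, and Tarjan [11] use for Hamiltonian cycles. We need its behavior on fractional points.

**Lemma 9** *Every nonempty rational polytope is affinely isomorphic to $S(G)$ for a simple planar graph $G$ of maximum degree at most four.*

*Proof* Take a plane drawing of the incidence graph from Lemma 8. Draw a plane tree whose leaves are the nodes of this drawing, and which otherwise meets the drawing in finitely many transversal crossings. Let $\Gamma$ be the boundary of a thin neighborhood of the tree. It is a simple closed curve. As it goes around a leaf, it crosses the incidence edges at that node consecutively.

Build a necklace along $\Gamma$ as follows.

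- At an equation with $k$ terms, put a fan with its hub at the node and its rim along $\Gamma$. Each of the $k$ incidence edges meets its own rim edge.
- At a variable, put a digon around the node. One of its edges, the *variable edge*, follows $\Gamma$ and meets all incidence edges at the node.
- At every other crossing of $\Gamma$ with an incidence edge, put a small digon with one edge on each side of $\Gamma$.

Erase the parts of incidence edges that lie inside beads. What remains are disjoint curves, each joining two necklace edges. Attach a thin ladder along each curve. The resulting graph $G$ is planar and simple, and it has maximum degree at most four.

Let $c\in S(G)$. The cut around the two ends of an edge $e$ shows that $c_e\le1$. So both edges at a node of degree two have weight $1$. Along a subdivided necklace edge $e$, the weights therefore alternate between $\xi_e$ and $1-\xi_e$, starting and ending with $\xi_e$. For a necklace edge that is not subdivided, put $\xi_e=c_e$.

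In a ladder between $e$ and $f$, consider the six nodes of the first two rungs and the six nodes of the middle two rungs. Their cuts give
$$2\xi_e+2\xi_f\ge2,\qquad 2(1-\xi_e)+2(1-\xi_f)\ge2.$$
Thus $\xi_e+\xi_f=1$. The degree equations give the same relation for the two edges of a digon.

In a fan, put $\mu_i=1-\xi_{v_{i-1}v_i}$ and $\mu_0=\mu_{k+1}=0$. The edge from $v_i$ to the hub has weight $\mu_i+\mu_{i+1}$, so the degree equation at the hub says $\sum_i\mu_i=1$. Following an incidence edge through its ladders and digons shows that $\mu_i$ equals the value $\xi_e$ of the corresponding variable edge. Hence these values solve the partition system, and they determine $c$ affinely.

Conversely, a solution of the system defines $\xi$ by the same formulas. In each digon choose one edge with probabilities $\xi$. In each fan, replace the $i$-th rim edge by the detour through the hub with probability $\mu_i$. This expresses $\xi$ as a convex combination of Hamiltonian cycles, so it lies in the subtour polytope of the necklace.

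Attach the ladders one at a time. In each step, replace $e$ and $f$ with the sum of the two paths
$$u\,p_1r_1q_1q_2r_2p_2p_3r_3q_3q_4r_4p_4\,u',\qquad v\,q_1r_1p_1p_2r_2q_2q_3r_3p_3p_4r_4q_4\,v',$$
weighted by $\xi_e$ and $\xi_f$. The end edges keep these weights and can be used for later ladders. Both paths visit all new nodes, and $\xi_e+\xi_f=1$, so the degree equations hold. A cut that splits the old nodes has at least the weight of the corresponding old cut. Any other cut meets both paths at least twice. Hence we end with a point of $S(G)$. □

We now show that planar graphs cannot be avoided. A graph has *branchwidth at most $k$* if its edges are the leaves of a tree with inner degrees three, such that each tree edge splits $E$ into two sets having at most $k$ nodes in common.

Let $C_{d,N}$ be the cone of real polynomials $p$ of degree less than $d$ with $p(1),\dots,p(N)\ge0$, where $N\ge d\ge5$. It is pointed, rational, and $d$-dimensional. Any $d$ of the forms $\varphi_i:p\mapsto p(i)$ are linearly independent. The polynomial $(X-i)^2$ shows that $\varphi_i$ defines a facet. Evaluating at $(X-i)^2(X-j)^2$ shows the following.

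$(**)$ If two linear forms are nonnegative on $C_{d,N}$ and add up to $\varphi_i+\varphi_j$, then both lie in the span of $\varphi_i$ and $\varphi_j$.

**Lemma 10** *Let $G$ have branchwidth at most $k$, where $k\ge1$. Put $K=2^k$, $d=3(K+2)$, and $N=Kd$. Then no normal cone of $P^\uparrow_{\rm cut}(G)$ is linearly isomorphic to $C_{d,N}$.*

*Proof* Otherwise, Observation 1 lets us identify $C_{d,N}$ with a face $Z$ of $\widehat B$ on which some cut has weight $\lambda$. Let $W$ be the $d$-dimensional space of linear forms on the span of $Z$. The coordinates $c_e$ span $W$, so we can choose $d$ edges whose coordinates form a basis.

Some edge of the branch decomposition gives a partition $E=E_1\cup E_2$ with at least $d/3$ chosen edges in each part. Let $V_i$ be the set of nodes incident with $E_i$, and put $S=V_1\cap V_2$. Then $1\le|S|\le k$. Let $W_i\subseteq W$ be spanned by $\lambda$ and the coordinates in $E_i$, and put $W_0=W_1\cap W_2$.

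For a cut $\delta(U)$, write $c(\delta(U))=a_U+b_U$, where $a_U$ and $b_U$ are the contributions of $E_1$ and $E_2$. Its *trace* is $U\cap S$. If the trace is $\emptyset$ or $S$, we call it *trivial* and choose $U$ to be disjoint from $S$. There are at most $K-2$ other traces. If $U$ and $U'$ have the same nontrivial trace, then $(U\cap V_1)\cup(U'\cap V_2)$ defines a cut, so
$$a_U+b_{U'}\ge\lambda\quad\text{on }Z.\tag{5}$$

*Claim* $\dim W_1\le d-2$ and $\dim W_2\le d-2$.

The linear relations among the coordinates on $Z$ are generated by the defining inequalities of $\widehat B$ that hold with equality on $Z$. An element of $W_0$ has one expression in $W_1$ and one in $W_2$, and their difference is such a relation. Taking its $E_1$-part shows that $W_0$ lies in the span of $\lambda$ and the forms $a_U$ with $a_U+b_U=\lambda$ on $Z$.

By (5), two such forms $a_U$ with the same nontrivial trace agree on $Z$. For a trivial trace, either $U\cap V_1=\emptyset$ and $a_U=0$, or $\lambda\le a_U\le a_U+b_U=\lambda$ on $Z$. Thus $\dim W_0\le K$. Since $\dim W_{3-i}\ge K+2$, we obtain
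$$\dim W_i=d+\dim W_0-\dim W_{3-i}\le d-2,$$
which proves the claim.

A proper subspace of $W$ contains fewer than $d$ of the forms $\varphi_i$. So fewer than $2d$ of them lie in $W_1\cup W_2$. Up to positive scaling, each of the others equals $a_U+b_U-\lambda$ for a cut $\delta(U)$.

This cut has a nontrivial trace. Otherwise $U$ would meet both $V_1$ and $V_2$, and both $a_U-\lambda$ and $b_U$ would be nonnegative on $Z$. Their sum defines a facet, so it would be a multiple of one of them and lie in $W_1\cup W_2$.

Fix a nontrivial trace, and consider the remaining forms that have this trace. Write $\varphi_i=a_i+b_i$ with $a_i=a_U-\lambda\in W_1$ and $b_i=b_U\in W_2$. Neither summand is in $W_0$. For two indices $i\ne j$, (5) and $(**)$ give $a_i+b_j=\mu\varphi_i+\nu\varphi_j$ for some $\mu,\nu$. Hence
$$(1-\mu)a_i-\nu a_j=\mu b_i-(1-\nu)b_j\in W_0 .$$
So $a_i,a_j$ are parallel modulo $W_0$, or $b_i,b_j$ are.

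If two equivalence relations together cover all pairs, then one of them has a single class. By symmetry, suppose that all $a_i$ are parallel modulo $W_0$. Then all forms with this trace lie in a subspace of dimension at most $\dim W_2+1<d$, so there are fewer than $d$ of them. In total, $N<2d+(K-2)d=Kd$, a contradiction. □

By the theorems of Robertson and Seymour [17,18], a minor-closed class that omits some planar graph has bounded branchwidth. Lemma 10 rules out universality for such a class. On the other hand, every nonzero pointed rational cone is the cone over a rational polytope. Lemma 9 and Observation 1 realize it in a planar graph. The zero cone is the normal cone of the dominant itself. We have proved the following dichotomy.

**Theorem 3** *The cut dominants of the connected graphs in a minor-closed class are universal if and only if the class contains all planar graphs. Planar graphs of maximum degree at most four already give a universal class.*

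### 3.2 Directed graphs

Mapping a pointed rational cone to the slacks of its inequalities identifies it with $\{z\ge0\mid Az=0\}$ for an integral matrix $A$. After the negative terms are moved to the other side, this is a system of the kind used in Sect. 2.2. If the cone is nonzero, Lemma 5 and (2) give a nonempty bounded face $F$ of $B_{H_0}(D)$ such that $\mathbb R_+F$ is isomorphic to it. For any $H$ with $|H|\ge2$, Lemma 7 turns $F$ into the face $F\times\{\mathbf 1\}$ of $B_H(D')$. By Observation 1, the given cone is then isomorphic to a normal cone of $P_H^\uparrow(D')$.

For a single pair, all facet normals are $0/1$-vectors [19]. A three-dimensional normal cone projects injectively onto some three coordinates, so it has at most seven extreme rays. The cone over an octagon therefore does not occur. This gives our last result.

**Theorem 4** *For a fixed nonempty set $H$ of terminal pairs, the polyhedra $P^\uparrow_H(D)$ are universal if and only if $|H|\ge2$. If $|H|\ge2$ and no terminal is both a source and a target, then acyclic graphs $D$ suffice.*
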